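# A Short Proof of the PAC Bound for Avoiding Undesired Future

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal learning recommends decisions that steer an outcome into a desired region. Its main guarantee, due to Qin, Wang, and Zhou, is a probably approximately correct (PAC) bound on the success probability of a decision, originally derived from scenario optimization and Hoeffding's inequality. We give a short, self-contained proof with the same endpoints and the same confidence. A single derivative of the *binomial tail* yields both the beta-quantile term and the square-root term of the bound, and a single tail event on each side covers the failure of both. Only one-variable calculus is needed.

## 1 Introduction

A warning from a machine learning model is most useful when there is still time to act on it. Suppose a model predicts that a greenhouse will overheat, and the grower considers opening a vent. Before acting, the grower wants to know how likely this is to work. In their study of the avoiding undesired future (AUF) problem, Qin et al. [1] answer such questions by simulating the decision $n$ times and counting the undesired outcomes. Their PAC bound [1, Thm. 7] turns the count into an interval for the success probability. Each endpoint is the better of a beta quantile and a square-root deviation from the empirical frequency.

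The original proof is heavier than the statement requires: (a) the beta quantiles come from convex programs over scaled polytopes, through a theorem on discarded constraints [2, 3] and an added assumption that polytope boundaries have probability zero; (b) the square-root term comes from a separate result, Hoeffding's inequality [4]; (c) the two estimates must then be merged without loss of confidence, which a union bound does not achieve.

We work directly with the distribution of the count. The resulting proof has three features:

1. One Derivative: Differentiating the binomial tail gives one sum. Telescoping it gives the beta quantile, and bounding it term by term gives the square-root term.
2. One Tail Event: On each side, the smallest count at which the bound fails determines a tail that contains every failure. No merging step is needed.
3. Full Strength: We obtain the stated bound for every sample size and confidence level, with no boundary assumption and no appeal to a concentration or coverage theorem.

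## 2 Structural Rehearsal Models

We recall the part of the model in [1] that the bound refers to. A structural rehearsal model (SRM) has a graph $G$ and structural equations with parameters $\boldsymbol\theta$, which generate variables from their parents and a noise vector $\boldsymbol\varepsilon$. In round $t$, an agent holding data $D_t$ observes $\mathbf x_t$ and chooses an *alteration* $\xi$, which fixes the values of some intermediate variables. This operation is written $Rh(\xi)$.

Only one property of the model matters here. Once $\mathbf x_t$ and $\xi$ are given, the outcome $\mathbf Y_t$ is a function of $\langle G,\boldsymbol\theta,\boldsymbol\varepsilon\rangle$, which we write as $\mathbf y(G,\boldsymbol\theta,\boldsymbol\varepsilon)$.

## 3 The Risk Quantification Problem

Fix $D_t$, $\mathbf x_t$, $\xi$, and a desired set $\mathcal S$. In [1], $\mathcal S$ has the form $\{\mathbf y\mid\mathbf M\mathbf y\le\mathbf d\}$; we allow any measurable set. The quantity to be bounded is the posterior success probability

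$$p\triangleq\mathbb P\left(\mathbf Y_t\in\mathcal S\mid D_t,\mathbf x_t,Rh(\xi)\right).$$

As in [1], this is the probability that $\mathbf y(G,\boldsymbol\theta,\boldsymbol\varepsilon)\in\mathcal S$ under $\mathbb P(G,\boldsymbol\theta,\boldsymbol\varepsilon\mid D_t)$. We draw $n\ge1$ i.i.d. samples $S_{eval}=\{\langle G_i,\boldsymbol\theta_i,\boldsymbol\varepsilon_i\rangle\}_{i=1}^n$ from this posterior and count the undesired outcomes:

$$n_o\triangleq\left|\{i\mid\mathbf y(G_i,\boldsymbol\theta_i,\boldsymbol\varepsilon_i)\notin\mathcal S\}\right|.$$

The samples succeed independently, each with probability $p$, so

$$n-n_o\sim\mathrm{Bin}(n,p),\qquad n_o\sim\mathrm{Bin}(n,1-p).\tag{1}$$

Let $F(\,\cdot\,;\alpha,\beta)$ be the distribution function of $\mathrm{Beta}(\alpha,\beta)$. It is an increasing bijection of $[0,1]$, with inverse $F^{-1}(\,\cdot\,;\alpha,\beta)$.

**Definition 1** (Endpoints). For $\delta\in(0,1)$, let $\hat p\triangleq1-n_o/n$, $r\triangleq\sqrt{\ln(2/\delta)/(2n)}$, and

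$$\underline p\triangleq1-F^{-1}\left(1-\tfrac{\delta}{2n};\,n_o+1,\,n-n_o\right),\qquad\bar p\triangleq1-F^{-1}\left(\tfrac{\delta}{2n};\,n_o,\,n-n_o+1\right),$$

except that $\underline p\triangleq0$ when $n_o=n$ and $\bar p\triangleq1$ when $n_o=0$.

## 4 Bounding the Success Probability

By Eq. (1), the problem concerns binomial variables only. We state one lemma about their tails and then the bound. Both are proved in Appendix A.

### 4.1 The Binomial Tail

We regard the tail as a function of the success probability. Its derivative equals a beta density, and is also bounded below by an explicit multiple of the tail itself. Integrating these two facts gives the two parts of Lem. 2.

**Lemma 2.** *For an integer $1\le k\le n$, let $Q_k(u)\triangleq\mathbb P(\mathrm{Bin}(n,u)\ge k)$. Then*

1. *$Q_k(u)=F(u;k,n-k+1)$ for $0\le u\le1$;*
2. *$Q_k(u)\le e^{-2n(k/n-u)^2}$ for $0\le u\le k/n$.*

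### 4.2 The PAC Bound

Both parts of Lem. 2 control the same quantity. If either candidate for the lower endpoint exceeds $p$ when $k$ successes are observed, then $Q_k(p)\le\delta/2$. Taking the smallest such $k$, and then exchanging successes and failures, gives Thm. 3.

**Theorem 3** (Qin et al. [1, Thm. 7]). *In the setting of Section 3, for every $\delta\in(0,1)$, the inequalities*

$$\max\{\underline p,\ \hat p-r\}\le p\le\min\{\bar p,\ \hat p+r\}$$

*hold together with probability at least $1-\delta$ over $S_{eval}$.*

### 4.3 Discussion

The model enters only through Eq. (1). The proof therefore covers nonlinear equations and arbitrary noise, as anticipated in [1], as well as discrete outcomes and nonconvex desired sets. As in the original statement, $\xi$ is given before $S_{eval}$ is drawn.

The only property of the quantile level $\delta/(2n)$ that we use is $\delta/(2n)\le\delta/2$. The same proof thus allows $\delta/2$ in its place, which makes $[\underline p,\bar p]$ the classical Clopper–Pearson interval [5].

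## 5 Related Work

The proof in [1] adapts the scenario argument of Badings et al. [2], which rests on a theorem of Romao et al. [3]. It obtains two lower bounds, each with confidence $1-\delta/2$, and asserts their maximum with the same confidence [1, Eqs. (29), (31), (32)]. The upper bounds are treated likewise. No reason is given for this step, and a union bound over the four events would yield only $1-2\delta$. Our proof shows that the asserted confidence is correct.

The closest earlier simplification is due to Meggendorfer et al. [6], who showed that the interval of [2] is a weaker version of the Clopper–Pearson interval. The observation that scenario optimization is unnecessary for the beta quantiles is theirs. The shortest route to Thm. 3 that we know how to assemble from the literature combines their observation with Hoeffding's inequality. Written out, it needs the beta–binomial identity, a coverage argument, and a separate proof of the exponential bound. The usual proofs of the last item first use exponential moments or a change of measure (see Mulzer [7] for a survey), and then estimate the exponent by Hoeffding's lemma or Pinsker's inequality. We dispense with both stages. The exponential bound follows from $u(1-u)\le1/4$ and the derivative already computed for the beta–binomial identity.

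The individual facts are classical. Part 1 of Lem. 2 and its telescoping proof are standard, and part 2 is the bound of Okamoto [8], the binomial case of [4]. Choosing the smallest failing count is the usual test-inversion argument behind [5]. Bounding a probability through a differential inequality in its parameter is a familiar method in percolation, and our Eq. (4) also follows from the exponential steepness inequality of Grimmett and Piza (see [9, Sec. 2.5]). Our contribution is to arrange these ideas so that one calculation proves the whole bound.

## 6 Conclusion

The PAC bound of rehearsal learning follows from one derivative of the binomial tail and the choice of a smallest failing count. The argument keeps the original constants, removes the boundary assumption, and explains why taking the better of two endpoints costs no confidence.

## A Proofs

We restate and prove the two results of Section 4.

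**Lemma 2.** *For an integer $1\le k\le n$, let $Q_k(u)\triangleq\mathbb P(\mathrm{Bin}(n,u)\ge k)$. Then*

1. *$Q_k(u)=F(u;k,n-k+1)$ for $0\le u\le1$;*
2. *$Q_k(u)\le e^{-2n(k/n-u)^2}$ for $0\le u\le k/n$.*

*Proof.* For $1\le j\le n$, let

$$q_j(u)\triangleq\binom nj u^j(1-u)^{n-j},\qquad g_j(u)\triangleq\frac{n!}{(j-1)!\,(n-j)!}\,u^{j-1}(1-u)^{n-j},\tag{2}$$

and let $g_{n+1}\triangleq0$. Thus $Q_k=\sum_{j=k}^nq_j$, and $g_k$ is the density of $\mathrm{Beta}(k,n-k+1)$. For $0<u<1$, the product rule gives

$$q_j'(u)=g_j(u)-g_{j+1}(u)=\frac{j-nu}{u(1-u)}\,q_j(u).\tag{3}$$

Sum Eq. (3) over $j=k,\dots,n$. The middle expression telescopes, so $Q_k'=g_k$. Since $Q_k(0)=0$, part 1 follows.

For $0<u<k/n$, we have $j-nu\ge k-nu>0$ and $u(1-u)\le1/4$ in the last expression, so the same sum gives

$$Q_k'(u)\ge4(k-nu)\,Q_k(u).\tag{4}$$

Hence $Q_k(u)\,e^{2n(k/n-u)^2}$ is nondecreasing on $[0,k/n]$. Its value at $k/n$ is $Q_k(k/n)\le1$, which proves part 2. $\square$

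**Theorem 3.** *In the setting of Section 3, for every $\delta\in(0,1)$, the inequalities*

$$\max\{\underline p,\ \hat p-r\}\le p\le\min\{\bar p,\ \hat p+r\}$$

*hold together with probability at least $1-\delta$ over $S_{eval}$.*

*Proof.* Let $L(0)\triangleq0$ and, for $1\le k\le n$,

$$L(k)\triangleq\max\left\{F^{-1}\left(\tfrac{\delta}{2n};\,k,\,n-k+1\right),\ \tfrac kn-r\right\}.$$

Reflecting the beta density about $1/2$ gives $1-F^{-1}(1-\gamma;\alpha,\beta)=F^{-1}(\gamma;\beta,\alpha)$. So by Def. 1, including the cases $n_o\in\{0,n\}$, the two inequalities read

$$L(n-n_o)\le p\qquad\text{and}\qquad L(n_o)\le1-p.$$

By Eq. (1) and a union bound over these two inequalities, it suffices to show that $\mathbb P(L(K)>u)\le\delta/2$ whenever $u\in[0,1]$ and $K\sim\mathrm{Bin}(n,u)$.

If no $k\in\{0,\dots,n\}$ has $L(k)>u$, this probability is zero. Otherwise, take the smallest such $k$. Then $k\ge1$ and

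$$\mathbb P(L(K)>u)\le\mathbb P(K\ge k)=Q_k(u).$$

One of the two terms defining $L(k)$ exceeds $u$. If the first does, part 1 of Lem. 2 gives $Q_k(u)\le\delta/(2n)\le\delta/2$. If the second does, part 2 gives $Q_k(u)\le e^{-2nr^2}=\delta/2$. $\square$
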